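# Accelerating POMDP Planning to Polylogarithmic Time in the Horizon for Arbitrarily Weak Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline solvers for partially observable Markov decision processes (POMDPs) slow down as the discount factor $\gamma$ approaches one. We give a method whose cost is polylogarithmic in the horizon $H=1/(1-\gamma)$. It returns an upper bound on the optimal value and a controller that attains the bound up to a normalized error $\varepsilon$. When the hidden state is always known up to a fixed number $d$ of possibilities, the running time is polynomial in the input length, $1/\varepsilon$, and a condition number of the sensor. The transitions are arbitrary, and the sensor may be arbitrarily weak or absent. This gives a fully polynomial approximation scheme, with $\gamma$ written in binary, for every POMDP with $d=2$ and for every fixed-size state space with symmetric sensor noise. Finite-state controllers need $\Omega(\sqrt H)$ nodes on some of these problems.

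## I. Introduction

A fully observed Markov decision process can be solved by linear programming in time polynomial in $\log H$. Under partial observation, some dependence on $H$ is unavoidable, because the undiscounted value cannot be approximated by any algorithm, even without a sensor [1]. We ask how small this dependence can be.

Belief-space methods, such as grid methods [2] and point-based value iteration [3], approach the optimal value. Their guarantees require a resolution polynomial in $1/H$. State-space methods, such as the fast informed bound (FIB) [4], solve a fixed-point problem of constant dimension, but the solution can be far from optimal. Ermis, Park and Yang [5] applied Anderson acceleration to FIB. They observed a substantial speedup and established convergence to the FIB solution, without an accelerated rate.

The closest guarantees are the following.

- Burago, de Rougemont and Slissenko [6] approximate the optimum when observations are deterministic and each is compatible with boundedly many states. Their running time is polynomial in the horizon.
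- Golowich, Moitra and Rohatgi [7] treat sensors with observability constant $p$, in time $H(|\mathcal A||\mathcal O|)^{O(\log(|\mathcal S|H/\varepsilon)/p^4)}$. Like the finite-window analysis of [8], this requires the Bayes filter to forget quickly.
- Undiscounted values can be approximated for revealing POMDPs [9], [10] and posterior-deterministic POMDPs [11], in exponential time or more.

To our knowledge, no earlier guarantee is polylogarithmic in $H$ for arbitrary transitions and weak sensors. In that regime the belief can diffuse in steps of size $H^{-1/2}$ for the whole horizon, and discarding or coarsely rounding these steps changes the value.

Our contribution has three parts. First, we replace $\alpha$-vectors by piecewise polynomials on Gaussian clouds of beliefs, and compute them by one linear program. Second, we show how to keep the clouds nondegenerate with very little noise, and prove that the noise has little effect however many steps pass. Third, we turn the dual solution into a near-optimal controller.

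Polynomial bases in the Bellman linear program go back to [12]; see [13] for a moment hierarchy for POMDPs. Smoothing by perturbing the dynamics follows Krylov [14], and our nested time segments are inspired by Simon's factorization forests [15]. The sensitivity estimate rests on the coin theorem for branching programs [16], [17].

## II. Background

### A. Partially Observable Markov Decision Processes

Consider a POMDP $(\mathcal S,\mathcal A,\mathcal O,T,\Omega,r,\gamma)$ with rational data, rewards in $[0,1]$ and initial belief $b_0$. Let $V=(1-\gamma)V^\star$ be its normalized optimal value.

We use the following *node form*. There are finitely many observed nodes $z$, each with at most $d$ hidden states. A step from $(z,s)$ under action $a$ proceeds as follows.

- With probability $\lambda_{z,a}$ the process stops. It then pays $1$ with probability $r(s,a)$, and $0$ otherwise.
- If it does not stop, an outcome $o\sim P_s$ is observed. The triple $(z,a,o)$ determines the next node.
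- The next hidden state is drawn from $T_o(s,\cdot)$.

Both $P_s$ and $T_o$ depend on $(z,a)$. Each $\lambda_{z,a}$ is $0$ or $1-\gamma$, and it is never $0$ twice in a row. A POMDP has two such forms, both with optimal expected payoff $V$.

**Form 1.** The node is the last action–observation pair. Its hidden states are those with $\Omega^{s',a}_o>0$, and $P_s(o)T_o(s,s')=T^{s,a}_{s'}\Omega^{s',a}_o$. The initial node carries the support of $b_0$.

**Form 2.** Take $d=|\mathcal S|$ and split each stage in two. The first step may stop, has a single outcome, and applies $T$. The second cannot stop, draws $o$ from $\Omega$, and leaves the state unchanged.

### B. Informed Bounds

The function $V$ is convex. Hence

$$V(b)\le\sum_y w(y\mid b)V(y)\quad\text{whenever}\quad b=\sum_y w(y\mid b)\,y. \tag{1}$$

FIB applies this inequality to action values, with $y$ ranging over point masses. We apply it only occasionally, and with every $y$ close to $b$.

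### C. Sensor Strength and Conditioning

Fix $(z,a)$, and let $q$ be the average of the laws $P_s$. The *strength* of the step is

$$\iota=d^{-2}\sum_{s,o}\frac{(P_s(o)-q(o))^2}{q(o)}\in[0,1].$$

Consider the quadratic form $\chi(v)=\sum_o(\sum_s v_sP_s(o))^2/q(o)$ on zero-sum vectors. Its condition number is the ratio of its extreme eigenvalues, taken to be $1$ if the form vanishes. Let $\kappa$ be the largest condition number over $(z,a)$. Then

$$\chi(v)\ge\iota\|v\|_2^2/\kappa. \tag{2}$$

Weakening a sensor equally in all directions does not change $\kappa$. Our complexity parameter is

$$\bar\kappa=\min\{\kappa,\ 1+H\max\iota\}.$$

## III. Accelerated POMDP Algorithm

Throughout, $C$ and $c$ are large and small constants that depend only on $d$. We write $|x|$ for the sum of the entries of $x$, and $\circ$ for the entrywise product. The notation $x\approx_\rho x'$ means $e^{-\rho}x\le x'\le e^\rho x$ entrywise.

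Let $N$ be the input length and $\ell=\lceil C_0(N+\log(1/\varepsilon))\rceil$. A quantity is *negligible* if it is at most $e^{-\ell}(\ell2^N/\varepsilon)^C$, with $C$ independent of $C_0$. We write $\eta$ for negligible quantities and choose $C_0$ last.

### A. Epochs, Rounds and the Grid

Choose $\zeta\le c\varepsilon/H$ no larger than any positive entry of $b_0$ or $P$, with $\log(1/\zeta)=O(N+\log(1/\varepsilon))$. Mix each $T_o$ with the uniform kernel so that all its entries are at least $\zeta$. This changes every policy's payoff by at most $\varepsilon$, and leaves $\iota$ and $\kappa$ unchanged. We work with this model from now on.

After each step that does not stop, an artificial clock rings with probability $\iota$. A ring ends an *epoch*, and $L=\lceil C\bar\kappa\ell^2\rceil$ epochs form a *round*. An epoch may contain exponentially many steps.

At each node, partition the beliefs with entries at least $\zeta/2$ into *cells* whose members satisfy $b\approx_{1/20}b'$. The total number of cells is $K\le N(C\ell)^d$. With $\Lambda=\ell^C$ from Lemma 2 below, choose successively

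$$\rho=\frac{c\varepsilon}{K},\qquad\theta=1+\frac{c\rho}{\ell},\qquad\delta=\frac{c\rho}{L\Lambda\ell^2},\qquad\sigma=\frac{\delta}{4\ell}.$$

Given a belief $b$ with entries at least $\zeta$, round each entry independently and without bias to an adjacent power of $\theta$. Multiply each entry by an independent factor $\theta^k$, where $|k|\le C\ell$ and $\Pr(k)\propto(1-\frac1{200d})^{|k|}$. Call the result $x$, and set

$$w(y\mid b)=\mathbb E\big[\,|x|;\ x/|x|=y\,\big]\big/\mathbb E|x|.$$

The possible values of $y$ form a grid $\mathcal G$ of polynomial size. The weights satisfy the hypothesis of (1), and they are supported on $y\approx_{\rho/2}b$.

If $b'\approx_{\log\theta}b$, the rounded exponents differ by at most two. Therefore, apart from negligible mass,

$$w(\cdot\mid b')\approx_{1/50}w(\cdot\mid b). \tag{3}$$

### B. Polynomial $\alpha$-Functions

Within an epoch we keep a stack of at most $d+1$ *marked* past times. The joint hidden state is $j=(m,s)$, where $m$ lists the states at the marks and $s$ is the current state. Entries with the same $m$ form a *fiber*.

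Suppose the prior has entries at least $\zeta/4$. Changing a hidden path at one time, to a state compatible with that time's outcome, multiplies its weight by at least $\zeta^3/4$. Hence every positive entry of the joint posterior is at least $\zeta^C$.

A *lifted state* is a triple $(\omega,b,\Sigma)$. The label $\omega$ records the grid point where the round began, the epoch count, the current and marked nodes, the support of $b$, and a counter for each mark. The triple represents the Gaussian cloud

$$x=b\circ(1+\xi),\qquad\xi\sim\mathcal N(0,\Sigma).$$

The *domain* consists of the triples in which $b$ is a probability vector with entries at least $\zeta^C$ on its support, and

$$c\sigma^2I\preceq\Sigma\preceq C(\delta\Lambda)^2I. \tag{4}$$

An epoch starts with no marks and $\Sigma=\sigma^2I$. The following operations act on $x$, and so induce rational updates of $(b,\Sigma)$.

- **Shake.** Add $\sigma b\circ(g-\bar g)$ to $x$, where $g$ is standard Gaussian and $\bar g$ is its $b$-weighted mean on each fiber. This preserves fiber sums. It increments the counter of the top mark, which is capped at $C\ell$.
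- **Unmark.** Sum out the top mark.
- **Step.** Mark the current time and play an action. Stopping, payoff and outcome have the probabilities given by $b$. On outcome $o$, replace $x(m,s)$ by $x(m,s)P_s(o)T_o(s,s')/p_o$, where $p_o=\sum b(m,s)P_s(o)$. If the clock does not ring, shake. If it rings, let $b'$ be the current-state marginal of the new mean, and start the next epoch from $b'$. At the $L$th ring, the round instead ends at $y'\sim w(\cdot\mid b')$.

A *move* is a step, a nonempty sequence of at most $2d$ shakes and unmarks, or an abort. Leaving the domain also counts as an abort.

Given $Z\in[0,1]^{\mathcal G}$, define the *result* $Y$ of a round. It is the payoff if the process stops, $Z(y')$ if the round ends at $y'$, and $0$ after an abort.

For each $\omega$, partition the domain into boxes of relative width $c\sigma^2$ in $b$ and absolute width $c\sigma^2$ in $\Sigma$. On each box, $\phi$ is a polynomial of degree $C\ell$ in coordinates rescaled to $[-1,1]$. Its coefficients are bounded by $e^\ell$ in absolute value. We solve

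$$\begin{aligned}
\min_{Z\in[0,1]^{\mathcal G},\ \phi}\quad&\textstyle\sum_y Z(y)\\
\text{s.t.}\quad&Z(y)\ge\phi(\text{initial state of a round from }y),\\
&\phi(\text{state})\ge\mathbb E[\phi(\text{next state})\text{ or }Y]-e^{-\ell}.
\end{aligned} \tag{5}$$

The last constraint is imposed for every state in the domain and every move. In it, $Y$ is used whenever the move terminates the round.

### C. Controller

Fix the computed $Z$ and a grid point $y$. Minimize the initial value of $\phi$ for $y$, subject to the last constraint in (5) and the coefficient bounds. The dual solution puts weights $\mu_i\ge0$ on polynomially many state–move pairs.

The controller stores $\omega$ and a vector $x$. At the start of an epoch, it draws $x$ from the cloud, with density reweighted by $|x|$. It then repeats the following.

1. Among the pairs with label $\omega$, choose $i$ with probability proportional to $\mu_i$ times the Gaussian density of cloud $i$ at $x$.
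2. Apply move $i$ to $x$, using the mean $b_i$ and the outcome actually observed.

It aborts if no pair is available, if $\|\xi\|_\infty>\delta\Lambda\ell$ for the chosen cloud, or if $\|g\|_\infty>\ell$. After an abort it acts arbitrarily.

**Algorithm 1**

1. Build the grid, the lifted domain and the polynomial basis.
2. Solve (5) to accuracy $e^{-\ell}$.
3. Compute the dual weights for each $y\in\mathcal G$.
4. Return $\hat V=\sum_yw(y\mid b_0)Z(y)$ and the controller, started at $y\sim w(\cdot\mid b_0)$.

### D. Error Bound and Running Time

**Theorem 1.** *For each fixed $d$, Algorithm 1 runs in time polynomial in $N$, $1/\varepsilon$ and $\bar\kappa$. In the original POMDP, the normalized payoff $V^{\rm ctrl}$ of its controller satisfies*

$$\hat V-3\varepsilon\le V^{\rm ctrl}\le V(b_0)\le\hat V+2\varepsilon.$$

*The controller uses polynomially many arithmetic operations, exponentials and random draws per step.*

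The discount factor and all probabilities are written in binary, so $H$ may be exponential in $N$. The proof uses five lemmas.

We rely on one result from pseudorandomness [17]. For a Boolean read-once oblivious branching program of width $w$ and length $n$, the absolute values of the degree-one Fourier coefficients sum to at most $O(\log n)^w$.

**Lemma 1.** *Let $(J_t)_{t\le n}$ be a time-inhomogeneous Markov chain on at most $C$ states, with $n\le e^\ell$. For $f$ with values in $[-1,1]$, let $U_t=\mathbb E[f(J_n)\mid J_t]$. Then*

$$\sum_t\mathbb E|U_{t+1}-U_t|\le\ell^C\big(\mathbb E|f(J_n)|+e^{-\ell}\big).$$

*Proof.* By splitting $f$, assume $f\ge0$. Simulate each transition, and a final coin of bias $f$, by comparing $C\ell$ fair bits with fixed thresholds. This gives a branching program of constant width. Rounding the probabilities changes the sum by at most $e^{-\ell}$.

Let $p$ be the program's acceptance probability, and $v$ the expected total variation of its Doob martingale. It suffices to bound $v$.

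Take the OR of $k=\max\{1,\lfloor1/(p+e^{-\ell})\rfloor\}$ independent copies. This program has constant width, length at most $e^{C\ell}$, and variation $k(1-p)^{k-1}v\ge kv/e$.

At each vertex, relabel the two edges so that bit $1$ leads to the larger acceptance probability. The variation is unchanged, and it now equals the absolute sum of the degree-one coefficients. Hence $kv\le\ell^C$. ∎

For the next lemma, consider an epoch whose prior has entries at least $\zeta/4$. A plan selects operations from the public record $h$, which contains the actions, outcomes, clock and the plan's own coins.

Let $X^0(h)$ be the joint probability vector of $h$ and $j$. Let $X^1(h)$ evolve by the same linear maps, except that each shake adds a vector $\Delta$ chosen by the plan. We require $\Delta$ to have zero fiber sums and to satisfy $-\delta X^1\le\Delta\le\delta X^1$. Both $|X^0|$ and $|X^1|$ define probability laws on records.

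**Lemma 2.** *For some $\Lambda=\ell^C$, the relation $X^1\approx_{\delta\Lambda}X^0$ holds throughout the epoch, outside an event that is negligible under both laws.*

*Proof.* **Interpolation.** A shake is equivalent to redrawing $s$, with probability $\delta$, from

$$\nu(s\mid m)=\frac{(X^1+\Delta/\delta)(m,s)}{\sum_{s'}X^1(m,s')}\le2X^1(s\mid m).$$

Keep these kernels fixed and redraw with probability $u\delta$, where $u\in[0,1]$. This defines vectors $X^u$ and laws $\mathbb P^u$.

Let $\tau$ be the first time that one of the following occurs:

- the epoch ends or the process stops;
- $CH\ell$ steps have passed, or the accumulated strength exceeds $\ell$;
- $X^u\approx_{\delta\Lambda}X^0$ fails for some $u$.

The second case precedes the first with negligible probability. Only a shake can enlarge the range of the ratios $X^u/X^0$, and only by a factor $1+C\delta$. Thus, up to and including $\tau$, these ratios lie in $[1/2,2]$, and $\nu(s\mid m)\le CX^u(s\mid m)$.

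We will show that every event $A$ determined by $(h_\tau,j_\tau)$ satisfies

$$|\partial_u\mathbb P^u(A)|\le\tfrac13\delta\Lambda\,(\mathbb P^u(A)+\eta). \tag{6}$$

Fix $u$. Write $X=X^u$, $\beta=\mathbb P^u(A)$, and $\alpha(h,j)=\mathbb P^u(A\mid h,j)$. Differentiating one redraw at a time bounds the left side of (6) by $C\delta\sum\mathrm{Sp}(X,\alpha)$. The sum is over records just after a shake, and

$$\mathrm{Sp}(X,\alpha)=\sum_{m,s,s'}\min\{X(m,s),X(m,s')\}\,|\alpha(m,s)-\alpha(m,s')|.$$

**Blocks.** Call $o$ *weak* if $q(o)/2\le P_s(o)\le2q(o)$ for all $s$, and *strong* otherwise. The outcomes with $|P_s(o)/q(o)-1|>t$ for some $s$ have probability at most $C\iota/t^2$, under $q$ and under every $P_s$.

Cut the run into blocks. In each block, a *blind copy* $\bar X$ starts equal to $X$. It undergoes the same hidden transitions, but uses $q$ in place of $P_s$. The block ends at $\tau$, at a strong outcome, or when $X$ and $\bar X$ cease to be within a factor $2$. Except after a strong outcome, they are within a factor $4$.

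To count blocks, kill the blind run at any outcome with $|P_s(o)/q(o)-1|>1/\ell$ for some $s$. Let $W$ be the product of the ratios $P_s(o)/q(o)$ along the hidden path. A second-order expansion shows that $W^{\pm\ell}\exp(-C\ell^3\sum\iota)$, set to zero after killing, is a supermartingale under the blind law.

Under that law, $X(j)/\bar X(j)=\mathbb E[W\mid h,j]$. Jensen's inequality and the lower bound on posterior entries give

$$\big(X(j)/\bar X(j)\big)^{\pm\ell}\le C\zeta^{-C}\,\mathbb E[W^{\pm\ell}\mid h].$$

By the maximal inequality, a block reaches $\tau$ or accumulates strength $c/\ell^3$ with blind probability at least $0.8$. Its true probability of doing so is at least $0.4$. The total strength is at most $\ell+1$, so there are at most $C\ell^4$ blocks outside a negligible event. Later blocks contribute negligibly to (6), and we discard them.

**Variation.** Each shake has a *window*, which begins when its top mark is created and ends at the shake. Group the windows by stack position and counter value. This gives $C\ell$ families, and the windows of each family are disjoint.

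Fix a family. At most $C\ell^4$ of its windows cross a block boundary. Each contributes at most $C\beta$, since $\mathrm{Sp}(X,\alpha)\le CX\cdot\alpha$ and $\alpha$ is a martingale.

For the remaining windows, write at each observation

$$\alpha=\sum_{o\ \rm weak}q(o)\alpha_o+R,$$

where $\alpha_o$ is the value just after observing $o$. Kill the blind run at strong outcomes, and put $R=\alpha$ at any other end of a block. Unrolling gives

$$\alpha_t=\mathbb E_{\rm blind}\Big[\sum_{t'\ge t}G_{t,t'}R_{t'}\ \Big|\ h_t\Big],$$

where $G_{t,t'}$ is the product of the hidden transition kernels between the two times.

Given the whole blind record, the hidden process is a Markov chain. For fixed $t'$, the vectors $G_{t,t'}R_{t'}$ define a martingale of this chain. At the start of a window, its value depends only on $m$. Its $\mathrm{Sp}$ at the end of the window is therefore at most $C$ times its expected absolute increment over the window. Lemma 1 now bounds the contribution of the family by

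$$\ell^C\sum_h X(h)\cdot\mathrm{abs}(R(h))+\eta, \tag{7}$$

with the absolute value taken entrywise.

At an observation, we have

$$R=\sum_{\rm weak}(P_s-q)(o)(\alpha_o-\alpha)+(q-P_s)({\rm strong})\,\alpha+\sum_{\rm strong}P_s(o)\alpha_o.$$

For $|t|\le1$ and $a,a'\ge0$, the inequality $|t(a'-a)|\le t^2a+3(a'-a)^2/(a+a')$ holds. Apply it with $t=1-q(o)/P_s(o)$ to obtain

$$\mathrm{abs}(R)\le C\iota\alpha+3\sum_oP_s(o)\frac{(\alpha_o-\alpha)^2}{\alpha_o+\alpha}+\sum_{\rm strong}P_s(o)\alpha_o.$$

Weight these terms by $X$ and sum over records.

- The first sums to at most $C\ell\beta$, because the total strength is at most $\ell+1$.
- The second is bounded by a constant times the expected increase of $\alpha\log\alpha$. It sums to at most $C\beta\log(1/\beta)\le C\ell\beta+\eta$.
- The third, together with the terms at block ends, sums to at most $C\ell^4\beta$.

Substituting into (7) and summing over families proves (6).

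**Conclusion.** Apply (6) to the two events $\{\pm\partial_u\log X^u\ge\frac23\delta\Lambda\}$ at time $\tau$. Each must have negligible probability. Since posterior entries are at least $c\zeta^C$, the records on which some $j$ belongs to either event are negligible too.

Always $|\partial_u\log X^u|\le C\delta H\ell^2$, since each shake contributes at most $C\delta$. Fubini's theorem and Markov's inequality then show that, outside a negligible event,

$$\int_0^1|\partial_u\log X^u|\,du<\delta\Lambda\quad\text{for every }j.$$

So the third way of reaching $\tau$ is negligible. ∎

**Lemma 3.** *Along every run, the moves can be chosen causally so that $\Sigma\succeq c\sigma^2I$ after each move.*

*Proof.* For a column-stochastic matrix $B$, let

$$\psi_r(B)=\max_{|J|=r}\sum_{|I|=r}|\det B_{I,J}|.$$

This is at most $1$, and it is submultiplicative by the Cauchy–Binet formula. A *backward kernel* gives the law of an earlier hidden state conditional on a later one and on the record.

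Maintain nested segments of levels $r=1,\dots,d+1$, with starting times $t_1\le\dots\le t_{d+1}$. Here $t_1$ is the start of the epoch. The marks are the distinct past starting times. A segment of level $d+1$ is one step, and it closes after its shake.

When a segment of level $r+1$ closes, remove its mark unless that mark is $t_r$. Then *refresh* level $r$ by a shake in either of two cases:

- the closed segment was the first one inside the current level-$r$ segment;
- for some possible state at $t_r$, the backward kernel from now to the previous refresh has $\psi_r<1/2$.

For $r\ge2$, a segment closes at its $\lceil C\ell\rceil$th refresh. Level $1$ is refreshed only once, since $\psi_1=1$. This rule respects the counter cap and uses at most $2d$ operations between steps.

In a closed level-$r$ segment, one starting state triggers at least a $1/d$ fraction of the refreshes after the first. For that state, the backward kernel to the first refresh has exponentially small $\psi_r$. Changing the prior multiplies this kernel on both sides by diagonal matrices with entries in $[\zeta,1/\zeta]$. Thus the segment's backward kernel has negligible $r$th singular value under every prior. For $r=d+1$ this holds by dimension.

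Now take a time at which a level-$(r+1)$ segment closes. Fix the states at all marks up to $t_r$. For a vector $f$ indexed by the current state, let $D(f)$ be the standard deviation of $f\cdot\xi$ caused by shakes since $t_r$. We claim that

$$D(f)/\sigma+\Big|\sum_sf(s)\Big|\ge c\|f\|_1. \tag{8}$$

If level $r$ has just been refreshed, that shake gives (8).

Otherwise, let $B$ be the backward kernel of the closed segment, and $B'B$ the backward kernel to the previous refresh. Just before the segment's mark is removed, $f$ corresponds to the array $B(i,s)f(s)$. Its $\ell_1$ norm is $\|f\|_1$, and its fiber sums are $Bf$. The segment's last shake and the previous refresh therefore give, respectively,

$$D(f)\ge c\sigma(\|f\|_1-\|Bf\|_1),\qquad D(f)\ge c\sigma\Big(\|B'Bf\|_1-\Big|\sum_sf(s)\Big|\Big).$$

The matrix $B$ is negligibly far from a matrix of rank at most $r$. Since $\psi_r(B'B)\ge1/2$, the map $B'$ is bounded below by $c$ on the range of that matrix. Hence

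$$\|B'Bf\|_1\ge c\|Bf\|_1-\eta\|f\|_1,$$

and (8) follows. It also holds for a single step just after its shake.

Finally, $\xi$ is a sum of independent contributions: the initial noise and one term for each interval between successive marks or the present. Each term depends only on the states up to the end of its interval. Later operations leave it unchanged while these marks remain. Apply (8) fiber by fiber, summing out one coordinate at a time. After at most $d+1$ applications, only the initial noise remains, and it has covariance $\sigma^2I$. ∎

For an arbitrary plan, define $Y$ as before, with $y'$ drawn by applying $w$ to the true final posterior. The *ideal law* of the controller draws outcomes and payoffs as though the hidden state had law $x/|x|$.

**Lemma 4.** *For every $y\in\mathcal G$:*

1. *Every plan for one round from prior $y$ satisfies $\mathbb EY\le Z(y)+\eta$.*
2. *The controller satisfies $\mathbb E_{\rm ideal}Y\ge Z(y)-\eta$.*
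3. *Let $\rho'=\frac14\log\theta$. Outside a negligible event, the controller's real law from prior $y$ and its ideal law agree within a factor $e^{\rho'}$. If the round ends, the true posterior is $\approx_{2\rho'}b'$.*

*Proof.* **Part 1.** Follow the plan in the lifted process, choosing moves by Lemma 3. Then $b$ is the true posterior. By (5), it suffices to show that the upper bound in (4) fails with negligible probability.

Apply Lemma 2 with $\Delta=\sigma X^0\circ(g-\bar g)$, ceasing to perturb if this becomes inadmissible. Outside a negligible event it remains admissible, and all entries of $X^1/X^0-1$ are at most $2\delta\Lambda$ in absolute value.

Conditional on the real run, the untruncated version of this vector is Gaussian. Its covariance is $\Sigma$ minus the contribution of the initial noise. If a diagonal entry exceeds $(2\delta\Lambda)^2$, the preceding bound fails with conditional probability at least $0.3$. Such runs are therefore negligible. The initial noise adds at most $\sigma^2$ to each diagonal entry, so (4) follows.

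**Part 2.** Lowering $Z(y)$ preserves all constraints of (5) other than its own lower bounds. Thus $Z(y)$ exceeds the optimum of the program in Section III-C by at most $\eta$. Duality gives

$$\sum_i\mu_iY_i-e^\ell E\ge Z(y)-\eta. \tag{9}$$

Here $Y_i$ is the expected result collected immediately by pair $i$. The quantity $E$ is the total absolute violation of flow conservation, tested against the basis monomials, with a unit source at the initial state.

The basis contains the indicators of the boxes. Hence $\sum\mu_iY_i\le1+E$, and (9) gives $E\le Ce^{-\ell}$. Every $C\ell$ consecutive moves include a step that stops with probability $1/H$. It follows that $\sum\mu_i\le C\ell H$.

Let $\Gamma_{b,\Sigma}$ be $|x|$ times the Gaussian density of the cloud. By (4), the map $(b,\Sigma)\mapsto\Gamma_{b,\Sigma}$ extends analytically to a complex polydisc of twice the radius of each box. There the Gaussian density is dominated by $C$ times a fixed real Gaussian with doubled covariance, so $\|\Gamma\|_{L^1}\le C$.

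Cauchy's estimates bound the Taylor coefficients by $C$ in $L^1$, and the remainder at degree $C\ell$ by $e^{-\ell}$. Consequently, replacing every lifted state by its measure $\Gamma$ gives a flow that is conserved up to negligible total variation.

Under the ideal law, each move sends $\Gamma$ to the mixture of its successors' measures, with exactly the lifted transition probabilities. The Gaussian tails on which the controller aborts are negligible. Its rule for choosing $i$ is the conditional law of $i$ given $(\omega,x)$ under the smoothed flow.

The smoothed flow thus solves the occupation equation of the ideal controller up to negligible error. That process terminates in at most $C\ell H$ expected moves from every state. Its expected result is therefore $\sum\mu_iY_i\pm\eta$, and (9) applies.

**Part 3.** Within an epoch, $x$ is proportional to the vector $X^1$ of Lemma 2. Each shake is admissible because $2\sigma\ell b_i\le\delta x$. Restarting $x$ at a ring changes its entries by a factor at most $e^{C\delta\Lambda\ell}$.

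The real dynamics is linear and nonnegative, so these factors multiply across epochs. Their product is at most $e^{CL\delta\Lambda\ell}\le e^{\rho'}$. This bounds the ratio of the joint laws of the record and the hidden state. Normalizing gives the claim about the posterior. ∎

The next lemma uses the entropy argument of [18], with time measured by the clock.

**Lemma 5.** *Run any plan for one round from two priors with entries at least $\zeta/4$. Outside a negligible event, either the process stops or the final posteriors agree within a factor $e^\eta$.*

*Proof.* If $\bar\kappa=1+H\max\iota$, the process has negligible probability of surviving $L$ rings. So assume $\bar\kappa=\kappa$.

Let $b$ be one prior, and $M_h$ the matrix of a surviving record of $k$ epochs. Define the seminorm

$$\Psi_k(v)=\sum_h\Big\|vM_h-\frac{|vM_h|}{|bM_h|}\,bM_h\Big\|_1.$$

It satisfies $\Psi_k(b)=0$ and $\Psi_k(v)\le2\|v\|_1$. For a belief $v$, it is the expected distance between the two posteriors on surviving records, under prior $v$.

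Start from a state $s$. The relative entropy of the record with respect to its law under $b$ is at most $\log(4/\zeta)$. By (2), a step at which the posteriors are more than $1/32$ apart contributes at least $c\iota/\kappa$ to it. The expected number of rings at such steps is therefore at most $C\kappa\ell$.

For a suitable $k=\lceil C\kappa\ell\rceil$, the probability of surviving $k$ epochs without coming within $1/32$ is at most $1/8$. Once the posteriors are that close, their expected later distance is at most $1/16$. Hence $\Psi_k(e_s)\le1/2$, and so $\Psi_k(v)\le\|v\|_1/2$.

Apply this bound to each vector inside the sum defining $\Psi_k$, with the current posterior as the new prior. Each further $k$ epochs halve $\Psi$, so $\Psi_L(v)\le e^{-2\ell}\|v\|_1$. Markov's inequality and the lower bound $\zeta$ on posterior entries finish the proof. ∎

*Proof of Theorem 1.* **Upper bound.** Apply (1) at the end of each round and use Lemma 4(1). The expected number of rounds is $O(H)$, so $V(b_0)\le\hat V+\eta$ in the modified model.

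**Variation within a cell.** For $y\in\mathcal G$, put $F(y)=\mathbb E_{\rm ideal}|Y-Z(y)|$. Let $\tilde y$ be a grid point in the same cell. Run the controller designed for $y$ as a real plan from prior $\tilde y$.

By Lemmas 4(3) and 5, the final posterior is within a factor $\theta$ of $b'$, outside a negligible event. By (3), the law of the result is then within a factor $e^{1/20+1/50+\rho'}<9/8$ of the ideal law. Counting aborts as zero only lowers the result. Lemma 4(1) and (2) give

$$Z(\tilde y)\ge Z(y)-F(y)/8-\eta.$$

Thus, if $m_k$ is the minimum of $Z$ on cell $k$,

$$0\le Z(y)-m_k\le F(y)/8+\eta\quad\text{for }y\text{ in cell }k. \tag{10}$$

**Payoff of the controller.** Lemmas 4(3) and 5 show inductively that each round starts with a true posterior $\approx_\rho y$, outside a negligible event. Under the real law, therefore,

$$\mathbb E[Y-Z(y)]\ge-C\rho F(y)-\eta,\qquad\mathbb E|Y-Z(y)|\ge F(y)/2-\eta.$$

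Consider the potential

$$\Phi(t)=t+\frac{\varepsilon}{K}\sum_k|t-m_k|,$$

where the sum is over cells that contain grid points. By (10), the absolute value belonging to the current cell increases in expectation by at least

$$\mathbb E|Y-Z(y)|-2(Z(y)-m_k)\ge F(y)/4-\eta.$$

The rest of $\Phi$ is convex and nondecreasing, with slope at most $2$. By the choice of $\rho$,

$$\mathbb E\Phi(Y)-\Phi(Z(y))\ge\Big(\frac{\varepsilon}{4K}-C\rho\Big)F(y)-\eta\ge-\eta.$$

Sum over rounds and use $t\le\Phi(t)\le t+\varepsilon$. The expected payoff is at least $\hat V-\varepsilon-\eta$. Undoing the modification of $T_o$ costs at most $\varepsilon$ in each bound.

**Running time.** There are polynomially many labels, boxes and coefficients. For a given label and move, the constraint in (5) is piecewise rational in a constant number of variables. Its degree, bit length and number of boundary polynomials are polynomial.

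In fixed dimension, a point in every realizable sign condition of such a family can be found in polynomial time [19]. This gives a separation oracle. The ellipsoid method [20] then solves (5) and the programs of Section III-C. It also supplies dual solutions supported on the constraints it generated. The slack $e^{-\ell}$ provides an interior, and approximating algebraic points to polynomially many bits causes only negligible errors. ∎

**Corollary 1.** *With $\gamma$ and all probabilities written in binary, the normalized optimal value and an $\varepsilon$-optimal controller can be computed, to accuracy $\varepsilon$, in time polynomial in $N$ and $1/\varepsilon$ for each of the following classes.*

1. *All POMDPs in which $b_0$ and each action–observation pair are compatible with at most two states. The number of states is unrestricted.*
2. *POMDPs with a fixed number of states whose sensor reports the true state with probability $p_a$, and otherwise reports a uniformly random state. The values $p_a\in[0,1]$ are arbitrary, so blind POMDPs are included.*
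3. *POMDPs with fixed $d$ and any sensor for which $H\max\iota$ is polynomially bounded.*

*Proof.* In case 1, use Form 1. The zero-sum subspace has dimension at most one, so $\kappa=1$. In case 2, use Form 2. The form $\chi$ is either zero or $|\mathcal S|p_a^2\|v\|_2^2$, so again $\kappa=1$. Case 3 follows from the definition of $\bar\kappa$. ∎

## IV. An Example

The controller's real-valued memory cannot be replaced by polylogarithmically many nodes. The following is a discounted version of the obstruction found by Hellman and Cover [21].

Let $H\ge64$ and $p=2/\sqrt H$. A hidden bit is chosen uniformly and never changes. At each stage, the agent earns $1$ for guessing it correctly. Its only observation is a reading that is correct with probability $1/2+p$.

The majority rule errs after $t$ readings with probability at most $e^{-2p^2t}$. Summing over $t$ gives $V\ge3/4$.

Now take any stochastic controller with $m$ nodes. Its normalized discounted occupation measure is the stationary law of a chain that restarts with probability $1/H$. Under the two values of the bit, the transition probabilities of this chain agree within a factor $e^{5p}$. By the Markov chain tree theorem, the stationary laws agree within a factor $e^{10pm}$.

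The controller's payoff is thus at most $e^{10pm}/2$, and reaching $2/3$ requires $m\ge\sqrt H/70$. Corollary 1 solves this problem, and every other two-state POMDP, in time polynomial in the input length, to which the horizon contributes only $\log H$.

## V. Conclusions and Future Work

For bounded hidden ambiguity and well-conditioned sensors, near-optimal POMDP planning takes time polylogarithmic in the horizon. Neither mixing of the transitions nor a minimum sensor strength is needed. With two states per observation, the result is unconditional.

Two limitations remain. The exponent grows very quickly with $d$, so Algorithm 1 is a complexity result and we make no claim about its practical speed. Also, we have not removed the dependence on $\bar\kappa$ for $d\ge3$. When some hidden distinctions are seen clearly and others barely, shaking the former can create false evidence about the latter. Whether every POMDP with a fixed number of states admits a polylogarithmic dependence on $H$ is left open.
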